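# Class Cover Times of Markov Chains: A Deterministic Quasi-Polynomial Approximation Scheme and Sharp Limits on Hitting-Time Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract:** The published sample complexity bound for Q-learning with state–action equivalence is governed by the *class cover time*, the time a Markov chain needs to visit each of $C$ classes. How far this quantity can be determined without simulation was left open. We give a deterministic algorithm that computes the expected class cover time of any irreducible $n$-state chain within a factor $1\pm\varepsilon$. Its running time is quasi-polynomial in $n/\varepsilon$ and polynomial in the input length, even when the cover time is exponential. The ordinary cover time is a special case.

We then determine how much of the geometric theory of cover times extends to classes. Hitting times of unions of classes, known to relative precision $2^{-k}$, determine the class cover time within a factor $O(1+\log C/\log(k+1))$, and this order is optimal. For reversible chains with classes of size at most $s$, the Gaussian free field determines the time to cover and return within a factor $O(s)$. Any formula that is stable under small changes of the Dirichlet form must lose $s^{1-o(1)}$. Finally, a deterministic polynomial-time constant-factor approximation would yield a polynomial-time approximation scheme, and would derandomize DNF counting at every fixed additive error.

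**Keywords:** reinforcement learning; equivalence structure; cover time; derandomization; Gaussian free field

## 1. Introduction

An off-policy learner observes one trajectory, so its progress depends on how quickly that trajectory explores. Classical analyses of Q-learning measure exploration by the cover time of the state–action chain [3,4]. If state–action pairs fall into known classes whose transition laws agree up to permutation [2], one sample can update a whole class. Lyu, Côme, Zhang and Talebi [1] used this idea in their algorithm QL-ES. They introduced the class cover time and expressed the gain over Q-learning as the ratio $\zeta$ of the ordinary cover time to the class cover time. They estimated $\zeta$ by simulation, and doubted that general analytical bounds could be found.

For the ordinary cover time of a reversible chain, the corresponding question has a celebrated answer. Ding, Lee and Peres [8] showed that commute times determine it up to a universal constant, and that it can be approximated deterministically in polynomial time. Their theorem does not apply to $\zeta$, because state–action chains are usually not reversible and the targets are sets. In that generality, the standard tool is Matthews' bound [6], which loses a logarithmic factor.

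**Contributions.** We establish what is possible for general chains and classes.

- *Computation.* Both cover times, and hence $\zeta$, have a deterministic quasi-polynomial approximation scheme for every irreducible chain (Theorem 1).
- *Hitting-time formulas.* We give a hierarchy of estimates that starts at Matthews' bound (Theorem 2). Every level has the optimal order of accuracy for the hitting times it uses (Theorem 4).
- *Gaussian formulas.* For reversible chains, the Ding–Lee–Peres formula extends to covering classes of size at most $s$ and returning to the start, with a loss $O(s)$ (Theorem 3). Among stable formulas, this loss is optimal up to $s^{o(1)}$. For unrestricted classes, Matthews' logarithm cannot be removed by knowing the hitting times of all sets within one percent (Theorem 5).
- *A barrier.* Any constant factor in deterministic polynomial time can be boosted to $1+\varepsilon$, and would derandomize approximate DNF counting (Theorem 6).

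These results concern the cover times themselves. We do not prove a new sample complexity bound for QL-ES.

## 2. Related Work

**Cover times.** Kahn, Kim, Lovász and Vu [7] gave a deterministic $O((\log\log n)^2)$-approximation for undirected graphs, and [8] achieved a constant factor. Deterministic $(1+\varepsilon)$-approximations are known for trees [11]. They also follow from [9,10] for reversible chains whose hitting times are negligible relative to the cover time. Upper bounds for non-reversible chains appear in [12,13], and [14] studies the hardness of exact computation. We know of no published deterministic subexponential scheme for general chains, even with singleton classes. Hitting-time bounds for Q-learning itself are developed in [5]. Theorem 5 is in the spirit of the sensitivity of mixing times found in [15].

**Tools.** Our algorithm uses recursive midpoint sampling, as in [24], and a pseudorandom generator for constant-depth circuits [16]. Theorem 2 uses a sampling argument of the type introduced by Clarkson [20]. Theorem 3 rests on the generalized Ray–Knight theorem [22] and Zhai's domination theorem [9]. Theorem 4 amplifies the obstruction to approximate inclusion–exclusion of Linial and Nisan [18], using Špalek's dual polynomial [19].

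## 3. Problem Formulation

All constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. In algorithmic statements, transition probabilities are rational and $b$ is the input length in bits.

### 3.1. Class Cover Times

Let $P$ be an irreducible chain on a set $V$ of $n$ states. Let $\mathcal C$ be a partition of $V$ into $C\ge2$ classes. For nonempty $B\subseteq V$, put
$$T_B=\min\{t\ge0:X_t\in B\},\qquad H(x,B)=\mathbb E_xT_B,\qquad h=\max_{x\in V,\,c\in\mathcal C}H(x,c).$$

**Definition 1.** *Let $\tau=\max_{c\in\mathcal C}T_c$. The class cover time is $t_{\mathcal C}(P)=\max_x\mathbb E_x\tau$.*

Singleton classes give the ordinary cover time $t_{\rm cov}$. For a state–action chain we set $\zeta=t_{\rm cov}/t_{\mathcal C}$. Reference [1] uses the time needed to succeed with probability $1/2$ from every start. By Markov's inequality and restarting, that time is within a factor of two of ours.

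Matthews' bound reads $h\le t_{\mathcal C}\le(1+\log C)h$.

### 3.2. Equivalence Structures

Every pair $(P,\mathcal C)$ arises from a Markov decision process (MDP). Choose distinct numbers $p_c\in(0,1/2)$, and take the state space $V\times\{0,1\}$. At $(v,i)$, the actions are the states $a$ with $P(v,a)>0$. If $v\in c$, action $a$ leads to $(a,1)$ with probability $p_c$ and to $(a,0)$ otherwise. The behavior policy selects $a$ with probability $P(v,a)$.

Two pairs are equivalent in the sense of [1,2] exactly when their states $v$ lie in the same class. The class cover time of the state–action chain differs from $t_{\mathcal C}(P)$ by at most one. Two chains with the same support are therefore two behavior policies in a single MDP.

### 3.3. Labelled Chains and Flows

A *labelled chain* has a finite state space $W$, a start $o$, and a set of labels at each state. It is almost surely killed, which means that it moves to a cemetery $\dagger$. Its *miss probability* is the probability that some label is never collected.

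Discard unreachable states. The *flow* $F(u,v)$ is the expected number of steps from $u$ to $v\in W\cup\{\dagger\}$. It is found by solving a linear system, and normalizing its rows recovers the chain. Conversely, a unit flow from $o$ to $\dagger$ along which every state is reachable is the flow of the chain it defines.

To *merge* two states, identify them, add their flows, and unite their labels. Self-loops can be deleted without changing the labels collected.

## 4. The Algorithm

A pseudorandom generator cannot be applied directly to a trajectory of exponential length. We first shorten the trajectory while nearly preserving the labels it collects. The main observation is that two states joined by a large flow can be merged, with no separation of time scales required.

> **Algorithm 1.** Input: $P$, $\mathcal C$, $\varepsilon$.
>
> 1. Set $\rho=1/(2h)$, $J=\lceil\log_2(8C/\varepsilon)\rceil$ and $\eta=(\varepsilon/n)^{\kappa}$, for a large universal integer $\kappa$.
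> 2. For each $x\in V$ and $1\le j\le J$:
>    - Start $P$ at $x$ and mark each time independently with probability $\rho$. Kill the chain after the $j$th mark. This is a labelled chain on $V\times\{1,\dots,j\}$, each state being labelled by its class.
>    - While distinct states $u,v$ have $F(u,v)\ge\eta^{-4}$, merge them. Then delete all self-loops.
>    - Estimate the miss probability $\hat p_{x,j}$ by enumerating the pseudorandom paths of Appendix A.3.
> 3. Return $\max_x\rho^{-1}\sum_j\hat p_{x,j}$.

## 5. Theoretical Guarantees

**Theorem 1.** *Let $0<\varepsilon\le1/2$ and $\lambda=\log(n/\varepsilon)$. For every irreducible chain and every partition, Algorithm 1 deterministically returns a number in $[(1-\varepsilon)t_{\mathcal C},(1+\varepsilon)t_{\mathcal C}]$ in time*
$$\mathrm{poly}(b)\cdot\exp\big(O(\lambda^4\log\lambda)\big).$$

Running it with $\mathcal C$ and with the singleton partition gives $\zeta$ within a factor $1\pm O(\varepsilon)$.

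Our second result trades accuracy for time using only hitting times. Define
$$M_k=\max_x\ \max_{\mathcal B\subseteq\mathcal C,\ |\mathcal B|\le k}\ \mathbb E_x\max_{c\in\mathcal B}T_c,\qquad \alpha_k=3+\frac{\log C}{\log(k+1)}.$$

**Theorem 2.** *For every irreducible chain, every partition and every $k\ge1$:*

*(a) $M_k\le t_{\mathcal C}\le\alpha_kM_k$.*

*(b) A number in $[M_k/2,M_k]$ can be computed deterministically in time $2^k\mathrm{poly}(b)$.*

*(c) Suppose another irreducible chain $P'$ satisfies $|H'(x,B)-H(x,B)|\le2^{-k}H(x,B)$ for all states $x$ and all unions $B$ of classes. Then $t_{\mathcal C}(P')\le2\alpha_k\,t_{\mathcal C}(P)$.*

Taking $k=\lceil\log_2n\rceil$ gives a polynomial-time factor $O(1+\log C/\log\log n)$. This is constant whenever $C$ is polylogarithmic in $n$.

Now let $P$ be reversible, with stationary law $\pi$ and Dirichlet form
$$\mathcal E(f)=\tfrac12\sum_{x,y}\pi(x)P(x,y)(f(x)-f(y))^2.$$
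Fix $z\in V$. The Gaussian free field $\phi$ has $\phi_z=0$ and density proportional to $e^{-\mathcal E(\phi)/2}$. Let $t^{\circlearrowleft}_z$ be the expected time, starting at $z$, to visit every class and then return to $z$.

**Theorem 3.** *Let $P$ be reversible, and let every class have at most $s$ states. Put*
$$Z=\max_{c\in\mathcal C}\min_{x\in c}\phi_x,\qquad\Gamma=\big(\mathbb E Z_+^{2s}\big)^{1/s}.$$
*Then*
$$\Omega(\Gamma/s)\le t^{\circlearrowleft}_z\le10\,\Gamma.$$
*If another reversible chain satisfies $\mathcal E/2\le\mathcal E'\le2\mathcal E$, then $\Gamma'\le12\,\Gamma$.*

For $s=1$ this recovers the Gaussian formula of [8].

## 6. Limits on Formulas and Algorithms

The first limit matches Theorem 2(c).

**Theorem 4.** *For all $k\ge1$ and $C\ge2$, there are reversible chains $P,P'$ on one state space, with one partition into at most $C$ classes, such that the following hold. For every state and every union of classes, their expected hitting times are within a factor $1+2^{-k}$ of each other. Yet*
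$$t_{\mathcal C}(P)\ge\Omega\!\left(\frac{\log C}{\log(k+1)}\right)t_{\mathcal C}(P').$$

Thus a constant-factor formula based on these hitting times needs them to relative precision $\exp(-C^{\Omega(1)})$.

The next limit allows the hitting times of arbitrary sets, together with the Dirichlet form.

**Theorem 5.** *Let $0<\delta\le1/4$. There are pairs of reversible chains $P,P'$, with a common stationary law, a common partition and a singleton class $\{z\}$, such that*
$$(1-\delta)\mathcal E\le\mathcal E'\le\mathcal E,\qquad |H'(x,B)-H(x,B)|\le2\delta H(x,B)\quad\text{for all }x\text{ and nonempty }B\subseteq V.$$
*The ratio $R=\mathbb E^P_z\tau/t_{\mathcal C}(P')$ can be made to satisfy either of the following.*

*(a) $R=\Omega(\delta\log C)$, with at most $C$ classes, for any given $C\ge8$.*

*(b) $R\ge s\exp\big(-O(\log(1/\delta)\sqrt{\log s})\big)$, with classes of size at most $s$, for any given $s\ge2$.*

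Since $\{z\}$ is a class, $\mathbb E_z\tau\le t^{\circlearrowleft}_z\le2t_{\mathcal C}$. The two times to cover and return therefore also differ by a factor of at least $R/2$. By contrast, the ordinary cover times of $P$ and $P'$ agree up to a universal constant [8].

The chains in Theorems 4 and 5 have full support. By Section 3.2, each pair describes two behavior policies in the same MDP.

The last result explains the difficulty of making Theorem 1 polynomial.

**Theorem 6.** *Suppose a deterministic polynomial-time algorithm approximates $t_{\mathcal C}$ within some constant factor, for all irreducible chains and partitions. Then, for every fixed $\varepsilon>0$, there are deterministic polynomial-time algorithms that*

*(a) approximate $t_{\mathcal C}$ within a factor $1\pm\varepsilon$;*

*(b) approximate the fraction of satisfying assignments of a DNF formula within an additive $\varepsilon$.*

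Statement (b) is a long-studied derandomization goal. The best bound we know for formulas of size $m$ is $m^{\widetilde O(\log\log m)}$ [17]. Theorem 6 is a reduction, not an unconditional lower bound.

## 7. Conclusions

The ratio $\zeta$ can be determined to any accuracy without simulation, in quasi-polynomial time. Its denominator, however, has no stable constant-factor formula in terms of hitting times or the Dirichlet form, and we have quantified the unavoidable loss. It remains open whether Theorem 1 can be made polynomial, and whether the factor $s^{o(1)}$ between Theorems 3 and 5 can be removed.

## Appendix A. Proof of Theorem 1

### A.1. Reduction to Miss Probabilities

Let $\sigma_j$ be the $j$th marked time, with time $0$ eligible for a mark. Counting the marks strictly before $\tau$ gives
$$\rho\,\mathbb E_x\tau=\sum_{j\ge1}p_{x,j},\qquad p_{x,j}=\mathbb P_x(\tau>\sigma_j).\tag{A1}$$
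Here $p_{x,j}$ is the miss probability of the labelled chain in Algorithm 1, before merging.

From any start, $\mathbb P(T_c>\sigma_1)\le\rho h=1/2$. The Markov property gives $\mathbb P(T_c>\sigma_j)\le2^{-j}$, so $p_{x,j}\le C2^{-j}$. The terms with $j>J$ therefore sum to at most $\varepsilon/8$. Since $\rho t_{\mathcal C}\ge1/2$, it suffices to estimate each remaining term within $\varepsilon/(8J)$.

### A.2. Shortening the Chain

**Lemma A1.** *Let $\eta\le1/10$. In a labelled chain with $C$ labels, suppose that $x\ne y$ and $F(x,y)\ge\eta^{-4}$. Merging $x$ and $y$ changes the miss probability by $O(C\eta)$.*

*Proof.* Run the chain in continuous time, jumping from $u$ to $v$ at rate $F(u,v)$. The expected total time at each state is then one. Couple the original and merged chains until they first reach $\{x,y\}$. If they never do, they collect the same labels.

Cut the remaining path at its visits to $\{x,y\}$. Each *piece* starts at $x$ or $y$ and ends at $x$, $y$ or $\dagger$. Pieces starting at $x$ form a Poisson process indexed by the time spent at $x$, which we call the $x$-clock. Pieces starting at $y$ form an independent Poisson process on the $y$-clock.

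Use the same two processes for both chains. The original chain runs only the clock of its current state. The merged chain runs both clocks together.

Because the expected time at each state is one, the rate of each type of piece equals its expected count in the original chain. Let $a$ and $a'$ be the rates of pieces from $x$ to $y$ and from $y$ to $x$. These types alternate, so
$$a\ge\eta^{-4},\qquad |a-a'|\le1.$$
There is at most one killing piece, so killing pieces have total rate $r\le1$.

Let $D$ be the earliest clock time of a killing piece in either process. It is exponential with rate $r$, and independent of all non-killing pieces. The merged chain is killed at clock time $D$.

Let $N(u)$ and $N'(u)$ count the two types of crossing pieces up to clock time $u$. For a label $c$, let $e_c$ be the earliest clock time of a non-killing piece carrying $c$. Consider the following events.

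1. $D\ge\eta$, and no second killing piece occurs by time $(1+\eta)D$.
2. $N'((1-\eta)D)+2\le N(D)\le N'((1+\eta)D)-2$, and the same holds with $N$ and $N'$ exchanged.
3. No $e_c$ lies in $[(1-\eta)D,(1+\eta)D]$.

Event 1 fails with probability at most $r\eta+r\eta\,\mathbb ED\le2\eta$.

Given $D\ge\eta$, each of the four differences of counts in event 2 has mean at least $\eta aD/2\ge50$ and variance at most $3aD$. By Chebyshev's inequality, event 2 fails with probability $O(1/(\eta^2aD))=O(\eta)$.

The density of $\log D$ is at most one, and $D$ is independent of each $e_c$. Hence event 3 fails with probability $O(C\eta)$.

Suppose all three events hold. By symmetry, let the piece at time $D$ start at $x$. Follow the original chain, temporarily ignoring killing pieces, until its $x$-clock reads $D$. Its two crossing counts differ by at most one. Event 2 therefore places its $y$-clock strictly between $(1-\eta)D$ and $(1+\eta)D$. By event 1, it has met no earlier killing piece.

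Both chains thus end with the same piece. The original chain has visited both $x$ and $y$, since $N(D)\ge2$. Both chains use every non-killing piece before clock time $(1-\eta)D$, and none after $(1+\eta)D$. By event 3, they collect the same labels. ∎

Initially there are $w\le nJ$ states. Algorithm 1 makes fewer than $w$ merges, with total error $O(wC\eta)$. Every flow it computes is a sum of original flows, so all bit lengths remain polynomial.

Once self-loops are deleted, the expected lifetime is at most $w^2\eta^{-4}+1$. Let $T$ be the least power of two exceeding $(w^2\eta^{-4}+1)/\eta$. Truncating the path at time $T$ changes the miss probability by at most $\eta$. Note that $T=\mathrm{poly}(n/\varepsilon)$.

### A.3. Derandomizing the Short Path

We use the following theorem of X. Lyu [16]. For circuits of fixed depth $d$ and size $m$, there is a polynomial-time computable generator with error $\eta$ and seed length
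$$O\big(\log^{d-1}(m)\log(m/\eta)\log\log m\big).$$

Make $\dagger$ an absorbing state without labels, and sample $X_0,\dots,X_T$ in levels. Level $0$ samples $X_T$. Level $i\ge1$ samples the states at odd multiples of $T2^{-i}$, each conditionally on its two previously sampled neighbors. The Markov property makes this procedure exact. Its conditional laws are computed from matrix powers in time $\mathrm{poly}(T,b)$.

Implement each draw with its own string of $r=O(\lambda)$ bits, by rounding the conditional distribution function. Define the draw arbitrarily for endpoints of probability zero. We can choose $r$ so that the total rounding error, at most $T(w+1)2^{-r}$, is below $\eta$.

Fix the strings at every level except one. Each remaining string then determines the path on its own time interval and affects nothing else. Missing a given label is a conjunction of conditions on individual strings, and each condition is a CNF with at most $2^r$ clauses. Missing some label is consequently computed by a depth-three circuit of size $\mathrm{poly}(n/\varepsilon)$.

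Replace the levels one at a time by independent outputs of the generator. Each replacement changes the miss probability by at most $\eta$, whatever the distribution of the other levels. There are $O(\lambda)$ levels, so the total seed length is $O(\lambda^4\log\lambda)$. Define $\hat p_{x,j}$ as the fraction of all seeds whose path misses a label.

The total error is $O(nJC\eta+\lambda\eta)$, which is at most $\varepsilon/(8J)$ for large enough $\kappa$. Enumerating the seeds gives the claimed running time. ∎

## Appendix B. Proofs of the Remaining Results

### B.1. Proof of Theorem 2

(a) The lower bound is immediate. For the upper bound, proceed in rounds. If $u$ classes remain unvisited, choose $\min(k,u)$ of them uniformly at random and wait until these are visited. Each round has conditional expected length at most $M_k$.

When $u>k$, condition on the trajectory. The expected number of classes reached after all the chosen ones is $(u-k)/(k+1)$. Hence the probability that some class remains after $j$ rounds is at most $C(k+1)^{-j}$. The expected number of rounds is at most
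$$\sum_{j\ge0}\min\{1,C(k+1)^{-j}\}\le\alpha_k.$$

(b) The function $f_x(\mathcal B)=\mathbb E_x\max_{c\in\mathcal B}T_c$, with $f_x(\varnothing)=0$, is monotone and submodular. Greedy selection of $k$ classes achieves a fraction $1-1/e$ of its maximum over such sets [21]. Each evaluation needs fewer than $2^k$ linear systems, because inclusion–exclusion gives
$$f_x(\mathcal B)=\sum_{\varnothing\ne\mathcal D\subseteq\mathcal B}(-1)^{|\mathcal D|+1}H\Big(x,\bigcup\mathcal D\Big).\tag{B1}$$
Run the greedy algorithm for every $x$.

(c) Each hitting time in (B1) is at most $h$. Thus $M'_k\le M_k+h\le2M_k$, and (a) applies. ∎

### B.2. Proof of Theorem 3

Give the chain independent exponential holding times of mean one. Define the local time at $x$ as the time spent there divided by $\pi(x)$. Start at $z$, and let $L_t$ be the vector of local times when the local time at $z$ reaches $t$. We use two published facts.

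- If $\phi$ is independent of $L_t$, then $(2L_t^x+\phi_x^2)_x$ has the law of $((\phi_x+\sqrt{2t})^2)_x$ [22].
- The vector $(\sqrt{2L_t^x})_x$ is stochastically dominated by $((\phi_x+\sqrt{2t})_+)_x$ [9].

Let $\Lambda$ be the local time at $z$ when the last class is reached. The occupation identity [23, Chapter 2] gives $\mathbb E\Lambda=t^{\circlearrowleft}_z$. Almost surely, $\Lambda>t$ exactly when $L_t$ vanishes on some class. We claim that, for $t>0$,
$$\mathbb P(Z\ge\sqrt{2t})\le\mathbb P(\Lambda>t)\le10^s\,\mathbb P(Z\ge\sqrt t).\tag{B2}$$
The first inequality follows from the domination theorem and the symmetry of $\phi$.

For the second, fix a class $c$ not containing $z$. The covariance matrix $G_c$ of $\phi|_c$ is a Green matrix, so it is positive definite with nonnegative entries. Slepian's inequality gives $\mathbb P(\phi\ge0\text{ on }c)\ge2^{-|c|}$.

Let $\psi$ be an independent copy of $\phi$, and write $\|u\|^2=u^{\top}G_c^{-1}u$. Integrate the joint density of $(\phi|_c,\psi|_c)$ over the pairs $(u,u+v)$ with $u,v\ge0$. Since $\|u\|^2+\|u+v\|^2\le3\|u\|^2+2\|v\|^2$, rescaling $u$ and $v$ gives
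$$\mathbb P(\psi\ge|\phi|\text{ on }c)\ge6^{-|c|/2}\,4^{-|c|}\ge10^{-s}.$$

On the event $\Lambda>t$, choose a class on which $L_t$ vanishes. This choice is independent of $\phi$ and $\psi$. Therefore
$$\mathbb P\Big(\exists c:\ \psi\ge\sqrt{2L_t+\phi^2}\text{ on }c\Big)\ge10^{-s}\,\mathbb P(\Lambda>t).$$
By the first fact, the left side equals $\mathbb P(\exists c:\psi\ge|\phi+\sqrt{2t}|\text{ on }c)$. This event implies $\psi-\phi\ge\sqrt{2t}$ on some class. Since $\psi-\phi$ has the law of $\sqrt2\,\phi$, (B2) follows.

Integrating (B2) against $st^{s-1}\,dt$ yields
$$\Gamma/2\le\|\Lambda\|_s\le10\,\Gamma.$$
Independence of excursions from $z$ gives $\mathbb P(\Lambda>2j\,\mathbb E\Lambda)\le2^{-j}$. Thus $\mathbb E\Lambda\le\|\Lambda\|_s\le O(s)\,\mathbb E\Lambda$, which proves the first assertion.

For the second assertion, the covariances satisfy $G/2\preceq G'\preceq2G$. So $2\phi$ has the law of $\phi'+\xi$, where $\xi$ is an independent centered Gaussian vector with covariance between $2G$ and $4G$.

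On a class $c$ not containing $z$, the density of $\xi$ is at least $2^{-|c|/2}$ times that of $N(0,2G_c)$. Hence $\mathbb P(\xi\ge0\text{ on }c)\ge8^{-s/2}$. Applying this to the class that attains $Z'$ gives
$$\mathbb P(2Z\ge u)\ge8^{-s/2}\,\mathbb P(Z'\ge u)\qquad(u>0).$$
Integration gives $\Gamma'\le4\sqrt8\,\Gamma\le12\,\Gamma$. ∎

### B.3. From Labels to Classes

Let $Q$ be an irreducible chain on $W$, and let each state have a list of $L$ labels, with repetitions allowed. Define its *lift* $P_\vartheta$ on $W\times\{1,\dots,L\}$ as follows. At each step, the first coordinate moves according to $(1-\vartheta)I+\vartheta Q$, and the second is resampled uniformly. The class of $(v,i)$ is the $i$th label in the list of $v$. The lift is reversible if $Q$ is.

For a nonempty set $B$ of lifted states, let $g(v)$ be the fraction of $\{v\}\times\{1,\dots,L\}$ lying in $B$. Put $\bar B=\{v:g(v)>0\}$. Let $H_Q^+(v,\bar B)$ be the expected time for $Q$ to visit $\bar B$ at a positive time.

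**Lemma B1.** *As $\vartheta\to0$, for $x=(v,i)\notin B$,*
$$H(x,B)\sim\begin{cases}H_Q^+(v,\bar B)/\vartheta,&v\notin\bar B,\\ H_Q^+(v,\bar B)/g(v),&v\in\bar B.\end{cases}$$
*Moreover, for every $x=(v,i)$, $\vartheta\,\mathbb E_x\tau$ tends to the expected time for $Q$, started at $v$, to collect all labels.*

*Proof.* The expected time to visit $B$ at a positive time depends only on $v$. Call it $u(v)$. Let $S\ge1$ be the first positive time at which the first coordinate lies in $\bar B$, and let $Y$ be its value then. We have
$$u(v)=\mathbb E_vS+\mathbb E_v[(1-g(Y))u(Y)].$$
For $v\notin\bar B$, $\mathbb E_vS=H_Q^+(v,\bar B)/\vartheta$. For $v\in\bar B$, conditioning on the first step gives $\mathbb E_vS=H_Q^+(v,\bar B)$.

Since $g\ge1/L$ on $\bar B$, the function $u$ stays bounded there as $\vartheta\to0$. When $v\in\bar B$, we have $Y=v$ with probability at least $1-\vartheta$. These observations give both asymptotics. The last assertion follows from (B1). ∎

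In particular, for two base chains with the same lists, the ratio of lifted hitting times tends to the ratio of the quantities $H^+$. There are finitely many pairs $(x,B)$, so one sufficiently small $\vartheta$ serves for all of them.

We also use an elementary fact.

**(F)** Let $m=\lfloor K/2\rfloor\ge1$. With probability at least $1-q^{m-K}\ge1/2$, $m$ independent uniform nonzero vectors in $\mathbb F_q^K$ are linearly independent. The same holds if the first vector is fixed. In that event, their inner products with a vector $c$ can be prescribed arbitrarily.

### B.4. Proof of Theorem 4

*Two nearly indistinguishable random sets.* Let $d=k+3$. On the $d+2$ nodes $\{0,2\}\cup\{j^2:1\le j\le d\}$, define
$$\omega_w=\prod_{w'\ne w}(w-w')^{-1}.$$
These divided-difference weights annihilate all polynomials of degree at most $d$. Direct calculation gives
$$\left|\frac{\omega_{j^2}}{\omega_0}\right|=\frac{4\,d!^2}{|j^2-2|\,(d+j)!\,(d-j)!}\le\frac4{|j^2-2|},\qquad \left|\frac{\omega_2}{\omega_0}\right|=\prod_{j=1}^d\frac{j^2}{|j^2-2|}=O(1).$$
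Thus $|\omega_0|=\Omega(\sum_w|\omega_w|)$. Normalizing the weights of each sign gives two probability laws with the same first $d$ moments. One has no mass at zero, and the other has mass $\Omega(1)$ there.

Choose a prime $q\in[2d^2,4d^2]$. Draw $w$ from one of the two laws, and then a uniform subset $U\subseteq\mathbb F_q$ of size $w$. Call the resulting laws $\nu$ and $\nu'$, where $\nu(U=\varnothing)=0$ and $\nu'(U=\varnothing)=\Omega(1)$.

Given $w$, the probability that $U$ contains a set $A$ is $\binom w{|A|}/\binom q{|A|}$. This is a polynomial in $w$ of degree $|A|$, and it is at most $2^{-|A|}$ at every node. Consequently, for nonempty $A$,
$$\nu(A\subseteq U),\ \nu'(A\subseteq U)\le\tfrac12,\qquad|\nu(A\subseteq U)-\nu'(A\subseteq U)|\le2^{-d}.\tag{B3}$$

*Amplification.* Let $K$ be maximal with $q^K+1\le C$. If $K<4$, the claimed ratio is bounded and $P=P'$ suffices. Otherwise $K=\Omega(\log C/\log(k+1))$.

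The labels are the vectors of $\mathbb F_q^K$ and one extra label $*$. A base state is a pair $(a,U)$, where $a\in\mathbb F_q^K\setminus\{0\}$ and $U$ is in the support of $\nu+\nu'$. It lists every $c$ with $\langle a,c\rangle\notin U$. Pad the list with $*$ to length $q^K+1$.

Both base chains draw their states independently at each step, with $a$ uniform. Under $Q$, the set $U$ has law $(1-\frac1{4K})\nu+\frac1{4K}\nu'$. Under $Q'$, the roles of $\nu$ and $\nu'$ are exchanged. Both chains are reversible and have full support.

A state avoids a nonempty family $\mathcal B\subseteq\mathbb F_q^K$ exactly when $\{\langle a,c\rangle:c\in\mathcal B\}\subseteq U$. By (B3), the one-step probabilities of hitting $\mathcal B$ are at least $1/2$ and differ by at most $2^{-d}$. Families containing $*$ are hit surely. Hence the quantities $H^+$ agree within a factor $1+2^{-k-2}$.

Under $Q'$, each step has $U=\varnothing$ with probability $\Omega(1)$. Such a state carries every label, so the expected collection time is $O(1)$.

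Start $Q$ at a state with $U\ne\varnothing$. With probability at least $3/8$, its first $\lfloor K/2\rfloor$ states have nonempty sets $U_i$ and linearly independent vectors $a_i$. By (F), some $c$ then satisfies $\langle a_i,c\rangle\in U_i$ for all these $i$, and is missed. The expected collection time is therefore $\Omega(K)$.

Lemma B1 completes the proof. ∎

### B.5. Proof of Theorem 5

Take $N$ partitions of a label set $\mathcal L$, each into $j$ parts of the same size $L$. The base states are the $Nj$ parts and a hub. Each part lists its own elements, and the hub lists $L$ new labels. The lift has at most $2|\mathcal L|$ classes, each of size at most $N$. Let $z$ be any state above the hub.

Let $\nu$ give mass $1/2$ to the hub and mass $1/(2Nj)$ to each part. Let $Q$ draw independently from $\nu$. Let $\Pi$ fix the hub, and move from a part to a uniform part of the same partition. Define
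$$Q'=(1-\delta)Q+\delta\Pi.$$

*Dirichlet forms.* Both chains are reversible with respect to $\nu$. Since $\Pi$ is a conditional expectation, $0\le\mathcal E_\Pi\le\operatorname{Var}_\nu=\mathcal E_Q$. Write $\bar f$ for the average of $f$ over the second coordinate. The lifted form is
$$\mathcal E(f)=\|f-\bar f\|_{L^2(\pi)}^2+\vartheta\,\mathcal E_Q(\bar f),$$
and likewise for $Q'$. This gives $(1-\delta)\mathcal E\le\mathcal E'\le\mathcal E$.

*Hitting times.* Fix a set $\bar B$ of mass $\beta>0$, so that $H_Q^+=1/\beta$. Each step of $Q'$ hits $\bar B$ with conditional probability at least $(1-\delta)\beta$. Thus $H_{Q'}^+\le1/((1-\delta)\beta)$.

For the other direction, divide the trajectory into runs, each beginning with a fresh draw from $\nu$. These runs are independent. Each has mean length $1/(1-\delta)$, and each of its states has law $\nu$. A run therefore hits $\bar B$ with probability at most $\beta/(1-\delta)$. With probability $1-\delta$, the first step begins a run. Hence $H_{Q'}^+\ge(1-\delta)^2/\beta$.

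Lemma B1 now gives the required comparison for all states and sets.

*Fast collection.* In any $j$ consecutive steps, $Q'$ visits all parts of one partition with conditional probability at least
$$\frac{1-\delta}2\,\delta^{j-1}\frac{(j-1)!}{j^{j-1}}\ge\frac14\Big(\frac\delta e\Big)^{j-1}.$$
It reaches the hub in $O(1)$ expected steps. Its expected collection time from any start is thus $O(j(e/\delta)^{j-1})$.

*Slow collection in (a).* Take $\mathcal L=\mathbb F_2^K$ with $K=\lfloor\log_2C\rfloor-1$. Use the partitions defined by the nonzero linear functionals, so $j=2$. By (F), after $\lfloor K/2\rfloor$ steps from the hub, $Q$ has missed some label with probability at least $1/2$. The ratio of collection times is $\Omega(\delta K)$.

*Slow collection in (b).* Take $N=s$ and $\mathcal L=\{1,\dots,j\}^N$, with one partition for each coordinate. Collecting every label requires drawing all parts of some partition. Within $m$ steps from the hub, this has probability at most
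$$N\Big(\frac m{2Nj}\Big)^j.$$
For $m=\lfloor jN^{1-1/j}\rfloor$, this is at most $2^{-j}$. The ratio of collection times is therefore $\Omega(N^{1-1/j}(\delta/e)^{j-1})$. Choose $j=1+\lceil\sqrt{\log N}\rceil$.

Lemma B1 transfers both ratios to the lifted chains. ∎

### B.6. Proof of Theorem 6

Let $\alpha$ be the assumed approximation factor. We first show how to estimate the miss probability $p$ of any labelled chain within any fixed additive error. It suffices to distinguish $p\le p_0$ from $p\ge p_0+\varepsilon$, for each $p_0$ in a finite grid. We may assume that every label is carried by some reachable state, since otherwise $p=1$. Fix a constant $K$ that is large in terms of $\alpha$.

*Step 1: widening the gap.* Run $r$ independent copies of the chain in succession. A new label is a map $g$ from a set $I\subseteq\{1,\dots,r\}$ of size $\lceil(p_0+\varepsilon/2)r\rceil$ to the old labels. A state in copy $i$ carries $g$ if $i\in I$ and the state carried $g(i)$.

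A new label is missed exactly when at least $|I|$ copies miss an old label. For a sufficiently large constant $r$, Hoeffding's inequality makes the new miss probability at most $1/(2K)$ in the first case, and at least $1-1/(2K)$ in the second. The number of labels remains polynomial. By duplicating labels, index them by $\mathbb F_q$ for a prime $q$ of polynomial size.

*Step 2: turning the gap into a time ratio.* Take $\mathbb F_q^K$ as the label set, and repeat the following round forever. Draw a uniform nonzero vector $a\in\mathbb F_q^K$, store it in the state, and run the chain of Step 1. A state now carries $c$ if it previously carried $\langle a,c\rangle$.

In the first case, each round collects all labels with probability at least $1/2$. In the second case, with probability at least $3/8$, the first $\lfloor K/2\rfloor$ rounds have linearly independent vectors and each misses a label of Step 1. By (F), they then miss a common $c$. The expected numbers of rounds are thus $O(1)$ and $\Omega(K)$, respectively.

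*Step 3: producing a partition.* Compute an upper bound $M\ge1$ on the expected remaining length of a round from any state. Before each round, insert an unlabelled state with a geometric holding time of mean $M$. The number $M$ has polynomial bit length.

Replace each state by a directed path of $q^K+1$ states. Along this path, assign one state to each label it carried, and assign the others to an extra class. After discarding unreachable states, we have an irreducible chain of polynomial size with a partition. Its class cover time, divided by $M(q^K+1)$, is $O(1)$ in the first case and $\Omega(K)$ in the second. For large enough $K$, the assumed algorithm distinguishes the two cases.

For (a), compute $\hat t\in[t_{\mathcal C},\alpha t_{\mathcal C}]$ and use (A1) with $\rho=1/(2\hat t)$. The argument of Appendix A.1, applied directly to $\tau$, gives $p_{x,j}\le2^{-j}$. Also $\rho t_{\mathcal C}\ge1/(2\alpha)$. For each $x$, it therefore suffices to estimate a constant number of miss probabilities, each within a constant error.

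For (b), let a chain assign uniform bits to the variables in order, and then be killed. The labels are the terms of the DNF formula. The state that assigns a value to a variable carries all terms falsified by that value. A label is missed exactly when its term is satisfied. The miss probability is therefore the fraction of satisfying assignments. ∎
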